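\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\hb}{\hat{\beta}}

\title{Elementary proofs for bounded variance estimation of a function of the gamma scale parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a gamma population with known shape, Hu, Alanazi and Wang proposed a sequential procedure that estimates a function $g(\beta)$ of the scale with target variance $b$. They stated that it is first-order efficient and that its estimator has variance $b+O(b^{3/2})$. We prove the efficiency theorem in a few lines from a counting inequality, without their growth condition on $g$ or their restriction on the pilot sample size. The variance theorem is false as stated. Using Wald's identities and Doob's inequality, we prove that it holds exactly when stopping at the pilot sample contributes $O(b^{3/2})$ to the mean squared error. The criterion is illustrated with the gamma mean, variance, rate and survival probability. A slowly growing pilot sample restores the expansion for every function they consider.
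\end{abstract}

\section{Introduction}

The gamma distribution is a standard model for lifetimes and other positive measurements. The number of observations needed to estimate its scale $\beta$ to a given accuracy depends on $\beta$, so it is natural to sample sequentially. For example, \cite{SW72} treated the exponential mean, \cite{W77} obtained second-order approximations by nonlinear renewal theory, and \cite{UIL04} considered a general function of the exponential scale.

\cite{HAW}, henceforth HAW, studied bounded variance point estimation of a function $g(\beta)$. Let $b$ be the target variance, $n^*$ the optimal fixed sample size, $N$ their stopping time, and $\hb_N$ the final estimate of $\beta$. Their Theorems 2.1 and 2.2 state that, as $b\to0$,
\begin{align}
\E[N/n^*]&=1+o(1),\label{eff}\\
\V[g(\hb_N)]&=b+O(b^{3/2}).\label{var}
\end{align}
For \eqref{eff}, they combine a lemma of \cite{CR65} with tail estimates for uniform integrability. The shortest alternative we know, also due to Chow and Robbins, dominates $N/n^*$ by the supremum of the successive variance estimates. Making that supremum integrable takes a growth condition on $g$ and a maximal inequality. For \eqref{var}, HAW appeal to a central limit theorem for stopped estimators and to Wiener's ergodic theorem, and then carry a fixed-sample calculation over to the random size $N$. That last step overlooks very early stopping.

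In this paper, we prove \eqref{eff} by counting the times at which the variance estimate is too large, so that its size at those times never matters. Statement \eqref{var} cannot be proved as printed, since it fails for three of HAW's four illustrations under their hypotheses. We give a necessary and sufficient condition for it, and so prove it in every case of their setting in which it is true.

Several ingredients are classical. The pathwise bounds \eqref{sandwich} are those of \cite{CR65}. That a sample mean deviates from its limit only finitely often in expectation is the complete convergence of \cite{HR47}. \cite{HF92} study such counts for general estimators, and complete convergence is an established tool for expected sample sizes in sequential testing; see, e.g., \cite{SF19}. Treating early stopping separately and applying Wald's identities are standard in sequential risk calculations. That the pilot size can decide the asymptotic risk goes back to \cite{S66} for a normal mean; see also \cite{SW72} and \cite{W77}. Our contribution is the short treatment of a general $g$ and the exact criterion for \eqref{var}.

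Section \ref{Proc} sets up the procedure and proves the two theorems. Section \ref{Illu} applies the criterion to the four illustrations, and Section \ref{Conc} concludes.

\section{Preliminaries, the sequential procedure, and its properties}\label{Proc}

Let $X_1,X_2,\ldots$ be independent gamma variables with known shape $\alpha>0$ and unknown scale $\beta>0$, and let $\hb_n=(n\alpha)^{-1}\sum_{i\le n}X_i$. As in HAW, $g$ is strictly monotonic and twice continuously differentiable on $(0,\infty)$. For a fixed pilot size $m\ge1$, define
\begin{equation}\label{SR}
h(x)=\frac{x^2g'(x)^2}{\alpha},\qquad n^*=\frac{h(\beta)}{b},\qquad
N=\inf\{n\ge m: h(\hb_n)\le nb\}.
\end{equation}
HAW take for granted that $n^*>0$ and that $N\to\infty$ with probability 1 (w.p.1) as $b\to0$. Since each $\hb_n$ has a positive density on $(0,\infty)$, these two properties amount to
\begin{equation}\label{A}
g'(\beta)\ne0\qquad\text{and}\qquad g'(x)\neq0\ \text{ for almost every }x>0.
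\end{equation}
We assume \eqref{A} throughout. Section \ref{Sent} explains why it cannot be dropped.

The explicit hypotheses of both theorems of HAW are that
\begin{equation}\label{H}
|g''(x)|\le\sum_{j=1}^d a_jx^{k_j}\quad(x>0),\qquad p\min_jk_j+m\alpha>0
\end{equation}
for some $a_j\ge0$, real $k_j$ and $p>2$. The efficiency theorem needs neither.

The centered sums $S_n=n(\hb_n-\beta)$ have independent, identically distributed increments with mean $0$, variance $\beta^2/\alpha$ and finite fourth moment. Hence
\begin{equation}\label{four}
\E[S_n^4]=n\E[S_1^4]+3n(n-1)\beta^4/\alpha^2=O(n^2).
\end{equation}
With $y_n=h(\hb_n)/h(\beta)$, sampling stops at the first $n\ge m$ for which $n\ge n^*y_n$.

\begin{theorem}\label{Thm1}
For every $m\ge1$, the procedure \eqref{SR} satisfies $\E[N/n^*]\to1$ as $b\to0$.
\end{theorem}

\begin{proof}
W.p.1, $y_n\to1$ by the strong law, and every $y_n$ is positive by \eqref{A}. So $N$ is finite and tends to infinity as $b\to0$. When $N>m$, the rule gives
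\begin{equation}\label{sandwich}
y_N\le N/n^*<y_{N-1}+1/n^*,
\end{equation}
and therefore $N/n^*\to1$ w.p.1.

Let $K$ be the number of indices $n$ with $y_n>2$; it does not depend on $b$. Each $n$ with $m\le n<N$ has $n<n^*y_n$, so either $n<2n^*$ or $y_n>2$. Counting these $n$,
\begin{equation}\label{count}
N\le m+2n^*+K.
\end{equation}
As $h$ is continuous, $y_n>2$ forces $|\hb_n-\beta|>\varepsilon$ for some fixed $\varepsilon>0$. By Markov's inequality and \eqref{four}, $\E[K]\le\sum_n\E[S_n^4]/(n\varepsilon)^4<\infty$. Thus, for $n^*\ge1$, the integrable variable $m+2+K$ dominates $N/n^*$, and dominated convergence applies.
\end{proof}

We turn to the variance. Write $D_n=g(\hb_n)-g(\beta)$, and let $\E[Y;A]$ denote the expectation of $Y$ times the indicator of $A$. For $b>0$, put
\begin{equation}\label{rho}
\rho(b)=\E[D_m^2;\,N=m]=\E[D_m^2;\,h(\hb_m)\le mb].
\end{equation}
This one-dimensional integral is the part of the mean squared error caused by stopping at the pilot sample.

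In place of \eqref{H} we assume only $\E[D_m^2]<\infty$. This follows from \eqref{H}, because Taylor's theorem then gives
\[
|g(x)-g(\beta)|\le|g'(\beta)|\,|x-\beta|+\tfrac12(x-\beta)^2\sum_ja_j(x^{k_j}+\beta^{k_j}),
\]
while $2k_j>-m\alpha$ and $\hb_m$ has finite moments of every order greater than $-m\alpha$.

We use two textbook facts \citep[Chapter 4]{D19}. Doob's inequality gives $\E[\max_{j\le n}S_j^4]\le(4/3)^4\E[S_n^4]$. Wald's identities give $\E[S_T]=0$ and $\E[S_T^2]=(\beta^2/\alpha)\E[T]$ for every bounded stopping time $T$.

\begin{theorem}\label{Thm2}
Assume that $\E[D_m^2]<\infty$. For the procedure \eqref{SR}, as $b\to0$,
\[
\V[g(\hb_N)]=b+O(b^{3/2})\quad\text{if and only if}\quad\rho(b)=O(b^{3/2}).
\]
In either case, $\V[g(\hb_N)]\ge\rho(b)/2$ for all small $b$.
\end{theorem}

\begin{proof}
Take $b$ so small that $n^*>2m$. The letter $C$ denotes nonrandom constants that do not depend on $b$ or $n$. Since $h$ is continuously differentiable, we can fix $\delta\in(0,\beta)$ with
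\begin{equation}\label{lip}
|h(x)/h(\beta)-1|\le|x-\beta|/(2\delta)\qquad\text{for }|x-\beta|\le\delta.
\end{equation}
Let
\[
G=\{|\hb_N-\beta|\le\delta\},\qquad r=\E[D_N^2;G^c].
\]
On $G$, we have $N\ge n^*y_N\ge n^*/2>m$. On $G^c$, strict monotonicity bounds $|D_N|$ below by a positive constant, so
\begin{equation}\label{bad}
\Pr(G^c)+\E[|D_N|;G^c]\le Cr.
\end{equation}

\emph{Step 1: comparing $r$ with $\rho$.} The density of $\hb_n$ is $f_n(x)=\gamma_nx^{-1}\psi(x)^n$, where
\[
\psi(x)=\{(x/\beta)e^{1-x/\beta}\}^\alpha,\qquad
\gamma_n=(n\alpha/e)^{n\alpha}/\Gamma(n\alpha)=O(\sqrt n)
\]
by Stirling's formula. The function $\psi$ increases to $\psi(\beta)=1$ and then decreases. Hence, with $\theta=\max\psi(\beta\pm\delta)<1$, we have $f_n(x)\le C\sqrt n\,\theta^nf_m(x)$ for $n\ge m$ and $|x-\beta|>\delta$. Now $\{N=m\}\subset G^c$, and $N=n$ implies $h(\hb_n)\le nb$. Summing over the values of $N$ gives
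\begin{equation}\label{compare}
\rho(b)\le r\le C\sum_{n\ge m}\sqrt n\,\theta^n\rho(nb/m).
\end{equation}
The function $\rho$ is bounded by $\E[D_m^2]$, and $\rho(0+)=0$ by \eqref{A}. Thus $r\to0$ by dominated convergence. If $\rho(b)=O(b^{3/2})$, then boundedness gives $\rho(u)\le Cu^{3/2}$ for all $u>0$, and \eqref{compare} yields $r=O(b^{3/2})$. Together with $r\ge\rho(b)$, this reduces the theorem to
\begin{equation}\label{goal}
\V[D_N]=b+\{1+o(1)\}r+O(b^{3/2}).
\end{equation}

\emph{Step 2: replacing $D_N$ by a stopped sum on $G$.} Let $\ell=\lceil n^*/2\rceil$, so that $m<\ell\le n^*$, and define
\[
T=\min\{\max(N,\ell),3\ell\},\qquad W=\frac{g'(\beta)S_T}{n^*},\qquad
M=b+\frac1\ell\max_{n\le3\ell}|S_n|.
\]
Then $T$ is a bounded stopping time and $|W|\le CM$. Doob's inequality and \eqref{four} give $\E[M^4]=O(b^2)$, hence $\E[M^j]=O(b^{j/2})$ for $1\le j\le4$. We claim that
\begin{equation}\label{claim}
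|T/n^*-1|\le CM\quad\text{and}\quad|D_N-W|\le CM^2\qquad\text{on }G.
\end{equation}
If $M>\delta$, this is immediate, since $T/n^*$ and $D_N$ are bounded on $G$. If $M\le\delta$, then for $\ell\le n\le3\ell$ we have $|\hb_n-\beta|\le M$, and so $|y_n-1|\le M/(2\delta)\le1/2$ by \eqref{lip}. In particular $n^*y_{3\ell}\le3\ell$, so $\ell\le N\le3\ell$ and $T=N$. The first bound now follows from \eqref{sandwich} and $1/n^*\le CM$; when $N=\ell$, use $N/n^*\le1$ as the upper estimate. The second bound follows from the first, because
\[
D_N=g'(\beta)(\hb_N-\beta)+O(M^2),\qquad W=g'(\beta)(\hb_N-\beta)\,N/n^*,
\]
where Taylor's theorem is used only on $[\beta-\delta,\beta+\delta]$.

\emph{Step 3: taking expectations.} By Wald's identities, \eqref{claim} and \eqref{bad},
\[
\E[W]=0,\qquad \E[W^2]=b\,\E[T/n^*]=b+O(b^{3/2}+br).
\]
On $G$, \eqref{claim} gives $|D_N^2-W^2|\le C(M^3+M^4)$. On $G^c$, the Cauchy--Schwarz inequality and \eqref{bad} give $\E[W^2;G^c]\le Cb\sqrt r$ and $\E[|W|;G^c]\le C\sqrt{br}$. Consequently,
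\begin{align*}
\E[D_N^2]&=r+\E[W^2;G]+O(b^{3/2})=b+r+O(b^{3/2}+b\sqrt r),\\
\E[D_N]&=\E[D_N-W]=O(b+r).
\end{align*}
Since $b\sqrt r\le b^{3/2}+r^{3/2}$ and $r\to0$, this proves \eqref{goal}.
\end{proof}

\section{Illustrations}\label{Illu}

In each of HAW's four illustrations $g'$ never vanishes, so Theorem \ref{Thm1} holds for all $m\ge1$. To decide \eqref{var}, it remains to evaluate $\rho$. We write $u\asymp v$ when $u/v$ stays between two positive constants. The gamma density gives
\begin{equation}\label{small}
\Pr(\hb_m\le x)\asymp x^{m\alpha}\qquad\text{as }x\to0.
\end{equation}

\subsection{Illustration 1: the mean}

For $g(x)=\alpha x$, we have $\{N=m\}=\{\hb_m\le(mb/\alpha)^{1/2}\}$. On this event $D_m^2\to g(\beta)^2$ uniformly as $b\to0$, so $\rho(b)\asymp b^{m\alpha/2}$. Therefore \eqref{var} holds if and only if $m\alpha\ge3$, although \eqref{H} holds for every $m$. For exponential data with $m=1$, the variance is at least of order $b^{1/2}$.

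\subsection{Illustration 2: the variance}

For $g(x)=\alpha x^2$, we have $h(x)=4\alpha x^4$, and the same argument gives $\rho(b)\asymp b^{m\alpha/4}$. Therefore \eqref{var} holds if and only if $m\alpha\ge6$. Here too, \eqref{H} holds for every $m$.

\subsection{Illustration 3: the rate}

For $g(x)=1/x$, we have $\{N=m\}=\{\hb_m\ge(\alpha mb)^{-1/2}\}$. This event has probability $O(b^{3/2})$ by Markov's inequality for $\hb_m^3$, and on it $|D_m|\le1/\beta$ for small $b$. Thus \eqref{var} holds whenever $\E[D_m^2]<\infty$, that is, whenever $m\alpha>2$. This includes the range $m\alpha>6$ given by HAW.

\subsection{Illustration 4: a survival probability}

For fixed $c>0$, let $g(x)=\Gamma(\alpha)^{-1}\int_{c/x}^\infty u^{\alpha-1}e^{-u}\,du$, so that $g(\beta)=\Pr(X_1>c)$. Since $|g''(x)|\le C(x^{-\alpha-2}+x^{-\alpha-3})$, condition \eqref{H} holds when $m>2+6/\alpha$. However, for all small $x$,
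\[
h(x)=\frac{(c/x)^{2\alpha}e^{-2c/x}}{\alpha\Gamma(\alpha)^2}\le e^{-c/x}
\qquad\text{and}\qquad g(x)\le g(\beta)/2.
\]
For small $b$, the event $\hb_m\le c/\log(1/b)$ therefore forces $N=m$ and $|D_m|\ge g(\beta)/2$. As $g$ is bounded, Theorem \ref{Thm2} applies. With \eqref{small}, it gives a constant $\kappa>0$ such that
\[
\V[g(\hb_N)]\ge\kappa\{\log(1/b)\}^{-m\alpha}
\]
for all small $b$. Hence $\V[g(\hb_N)]/b\to\infty$ for \emph{every} fixed pilot size. This does not conflict with HAW's favorable simulations: they have $m\alpha=40$, where the event responsible is extremely rare.

\subsection{Some overall remarks}\label{Sent}

\begin{enumerate}
\item[(a)] A slowly growing pilot sample removes all of these failures. Suppose $\E[D_m^2]<\infty$, as is the case under \eqref{H}, and start the rule \eqref{SR} at $m_b=\max\{m,\lceil\log^2(1/b)\rceil\}$. The density comparison in Step 1 gives
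\[
r\le C\,\E[D_m^2]\sum_{n\ge m_b}\sqrt n\,\theta^n=O(b^{3/2}).
\]
Steps 2 and 3 require of the pilot size only that $2m_b<n^*$, so \eqref{var} holds. The proof of Theorem \ref{Thm1} also goes through, since $m_b/n^*\to0$ and $N\ge n^*y_N>m_b$ eventually. So \eqref{eff} holds as well.

\item[(b)] Assumption \eqref{A} excludes no case in which \eqref{eff} is true. If $g'(\beta)=0$, then $N/n^*$ is undefined. Suppose instead that $g'(\beta)\ne0$ but $A=\{g'(\hb_m)=0\}$ has positive probability. Then $N=m$ on $A$ for every $b$. Elsewhere, $N$ either stays bounded or satisfies $N/n^*\to1$ by \eqref{sandwich}. The bound \eqref{count} still applies, so $\lim\E[N/n^*]\le1-\Pr(A)<1$. Statement \eqref{var} fails too, since $\V[D_N]\ge\Pr(A)\V[D_m\mid A]>0$ for every $b$.
\end{enumerate}

\section{Conclusions}\label{Conc}

We have simplified the theory of HAW's procedure in two respects.

First, the efficiency theorem follows from the inequality $N\le m+2n^*+K$ and dominated convergence. The proof uses no second derivative, growth condition or maximal inequality. It covers even $g(x)=e^{x^2}$, for which every $y_n$ has infinite mean and domination by $\sup_ny_n$ is impossible.

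Second, the variance can be computed from one bounded stopping time, with no central limit theorem, ergodic theorem or renewal theory. The computation shows that \eqref{var} is not valid in the generality stated by HAW. Under their hypotheses, it holds with a fixed pilot sample exactly when $\rho(b)=O(b^{3/2})$, and it always holds with a pilot sample of size $\lceil\log^2(1/b)\rceil$.

\end{document}
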